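# A Short Proof of the Global Analytic Solution for Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima, Sugiyama, and Tomioka found that the global optimum of *variational Bayesian matrix factorization* (VBMF) is a reweighted singular value decomposition, in which each non-zero weight is the second largest real root of a *quartic* polynomial. We give a short proof of this theorem for arbitrary dimensions and prior variances. In logarithmic variance coordinates, the free energy has a tight lower bound that splits into *strictly convex* problems in two variables. It then suffices to exhibit one stationary point of each, and a factorization of the quartic identifies the root. The same bound yields the *empirical* VBMF solution and extends to posteriors that are only matrix-wise independent.

## 1 Introduction

*Matrix factorization* (MF) estimates a low-rank matrix from noisy observations by writing it as a product of two factors. The *variational Bayesian* (VB) approach [6, 14] approximates the posterior of the factors by a product distribution, chosen to minimize a non-convex free energy. Nakajima, Sugiyama, and Tomioka [11] solved this minimization for fully observed matrices: small singular values are set to zero, and each remaining one is replaced by the second largest real root of a quartic.

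The proof is sketched in [11], and the details are developed in [8, 10]. It shows that a minimizer exists, is stationary, and is a reweighted *singular value decomposition* (SVD). It then eliminates variables from the stationary conditions to reach the quartic, and selects the root by separately derived bounds. Column-wise independence of the posterior was later shown to be unnecessary [9, 10].

The simplest earlier treatment known to us is that of Nakajima, Tomioka, Sugiyama, and Babacan [12], also presented in the monograph [13]. It replaces the quartic by a quadratic. However, it still needs a structural theorem on minimizers to separate the components. It must then find both the null and the positive stationary points of a non-convex problem in four variables, and decide between them.

In this paper, we bound the free energy from below at *every* trial distribution and exhibit one that attains the bound. We need no preliminary existence proof, no structural theorem, no classification of stationary points, and no separately derived bounds on the root. Repeated singular values and equal hyperparameters need no special treatment. The main point is a choice of coordinates in which one convexity property does two jobs: it matches the priors with the singular values, and it certifies global optimality in each component.

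Several ingredients are known. The link between Gaussian factor priors and the trace norm appears in [15], and a penalty view of VB factorizations in [16]. The weighted trace-norm inequality that we reprove in Step 3 is given by Iglesias, Olsson, and Valtonen Örnhag [4]. Chen, Dong, and Chan [2] solved weighted trace-norm denoising with *fixed* weights by von Neumann's inequality. Step 2 uses a classical averaging transfer [3]. The closed form (8) and the variable $\tau$ in Section 4 are from [12]. Our contribution is the proof, in particular the convex treatment of the weights, which in VBMF are themselves unknown.

## 2 Bayesian Matrix Factorization

This section fixes the model and states the two classical inequalities used in the main proof.

### 2.1 Formulation

Let $H\le L\le M$, $A=(\boldsymbol a_1,\dots,\boldsymbol a_H)\in\mathbb R^{M\times H}$, and $B=(\boldsymbol b_1,\dots,\boldsymbol b_H)\in\mathbb R^{L\times H}$. Each observation $V^{(1)},\dots,V^{(n)}$ equals $BA^\top$ plus independent $\mathcal N(0,\sigma^2)$ noise in every entry. The columns have independent priors $\boldsymbol a_h\sim\mathcal N(\boldsymbol 0,c_{a_h}^2I_M)$ and $\boldsymbol b_h\sim\mathcal N(\boldsymbol 0,c_{b_h}^2I_L)$, with $c_{a_h},c_{b_h}>0$. We write

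$$\overline V=\frac1n\sum_{i=1}^nV^{(i)},\qquad s=\frac{\sigma^2}{n},\qquad c_h=c_{a_h}c_{b_h},\qquad \kappa_h=\frac{s}{c_h},$$

and label the columns so that $\kappa_1\le\dots\le\kappa_H$.

### 2.2 Variational Bayesian Matrix Factorization

VBMF minimizes the *free energy* $F=\langle\log (r(A,B)/p(V^{(1)},\dots,V^{(n)},A,B))\rangle_r$ over trial distributions of the form

$$r(A,B)=\prod_{h=1}^H r_{a_h}(\boldsymbol a_h)\,r_{b_h}(\boldsymbol b_h).\tag{1}$$

Here $\langle\cdot\rangle_r$ is the expectation under $r$. Put $\widehat U=\langle BA^\top\rangle_r$. A *global VB solution* is the value of $\widehat U$ at a global minimizer.

Each factor in (1) enters $F$ only through its mean, covariance, and entropy. The Gaussian uniquely maximizes entropy for a given mean and covariance, so we may take the factors to be $\mathcal N(\boldsymbol\mu_{a_h},\Sigma_{a_h})$ and $\mathcal N(\boldsymbol\mu_{b_h},\Sigma_{b_h})$, with arbitrary positive definite covariances. Let $\alpha_h=\|\boldsymbol\mu_{a_h}\|^2+\operatorname{tr}\Sigma_{a_h}$ and $\beta_h=\|\boldsymbol\mu_{b_h}\|^2+\operatorname{tr}\Sigma_{b_h}$. Then $\widehat U=\sum_h\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top$, and

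$$\begin{aligned}2sF={}&\text{const}+\|\overline V-\widehat U\|_{\rm Fro}^2-s\sum_{h=1}^H\Big(\log\big|c_{a_h}^{-2}\Sigma_{a_h}\big|+\log\big|c_{b_h}^{-2}\Sigma_{b_h}\big|\Big)\\&+\sum_{h=1}^H\Big(\frac{s\alpha_h}{c_{a_h}^2}+\frac{s\beta_h}{c_{b_h}^2}+\alpha_h\beta_h-\|\boldsymbol\mu_{a_h}\|^2\|\boldsymbol\mu_{b_h}\|^2\Big),\end{aligned}\tag{2}$$

where $|\cdot|$ is the determinant, and the constant depends on neither $r$ nor the prior variances. This is the objective of [11, Eq. (4)], multiplied by $2s$.

### 2.3 Singular Value Inequalities

Let $\gamma_h(X)$ be the $h$-th largest singular value of $X\in\mathbb R^{L\times M}$, and let $\|X\|_{\rm tr}=\sum_h\gamma_h(X)$ be the trace norm. *Von Neumann's inequality* (see [5]) is equivalent to

$$\|X-Y\|_{\rm Fro}^2\ge\sum_{h=1}^L\big(\gamma_h(X)-\gamma_h(Y)\big)^2.\tag{3}$$

Equality holds if and only if $X$ and $Y$ have SVDs with the same singular vectors, the singular values of both being in non-increasing order. The *Eckart–Young–Mirsky theorem* [7] for the trace norm states that

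$$\|X-Y\|_{\rm tr}\ge\sum_{h\ge k}\gamma_h(X)\qquad\text{if }\operatorname{rank}Y<k.\tag{4}$$

## 3 Global Optimal Solution of VBMF

This section states and proves the main theorem of [11].

Write an SVD of $\overline V$ as $\sum_{h=1}^L\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$, with $\gamma_1\ge\dots\ge\gamma_L\ge0$. For $h\le H$ with $\gamma_h>0$, consider the quartic

$$f_h(t)=t^4+\xi_3t^3+\xi_2t^2+\xi_1t+\xi_0,\tag{5}$$

where, with $\eta_h^2=(\gamma_h-sL/\gamma_h)(\gamma_h-sM/\gamma_h)$,

$$\xi_3=\frac{(M-L)^2\gamma_h}{LM},\quad \xi_2=-\Big(\xi_3\gamma_h+\frac{(L^2+M^2)\eta_h^2}{LM}+2\kappa_h^2\Big),\quad \xi_1=\xi_3\sqrt{\xi_0},\quad \xi_0=(\eta_h^2-\kappa_h^2)^2.$$

Define the threshold $\widetilde\gamma_h>0$ by

$$\widetilde\gamma_h^2=\frac{s(L+M)+\kappa_h^2}{2}+\sqrt{\Big(\frac{s(L+M)+\kappa_h^2}{2}\Big)^2-s^2LM}.\tag{6}$$

**Theorem 1** *The free energy attains its minimum. The global VB solutions are exactly the matrices*

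$$\widehat U^{\rm VB}=\sum_{h=1}^H\widehat\gamma_h^{\rm VB}\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top\tag{7}$$

*obtained from the SVDs of $\overline V$. Here $\widehat\gamma_h^{\rm VB}=0$ if $\gamma_h\le\widetilde\gamma_h$. If $\gamma_h>\widetilde\gamma_h$, then $\widehat\gamma_h^{\rm VB}$ is the second largest real root of $f_h$, and equals*

$$\gamma_h-\frac{s}{2\gamma_h}\Big(L+M+\sqrt{(M-L)^2+4\gamma_h^2/c_h^2}\Big).\tag{8}$$

**Proof:**

*Step 1: Change of variables.* Take any Gaussian trial distribution. Define $P_h$, $Q_h$, $\lambda_h$, and $z_h=(x_h,y_h)\in(0,\infty)^2$ by

$$\begin{gathered}P_h=\operatorname{tr}\Sigma_{a_h}+\frac{s}{c_{b_h}^2}=\frac{s\,e^{x_h}}{c_{b_h}^2},\qquad Q_h=\operatorname{tr}\Sigma_{b_h}+\frac{s}{c_{a_h}^2}=\frac{s\,e^{y_h}}{c_{a_h}^2},\\ \lambda_h=\sqrt{P_hQ_h}=\kappa_he^{(x_h+y_h)/2}.\end{gathered}\tag{9}$$

Since $(\alpha_h+s/c_{b_h}^2)(\beta_h+s/c_{a_h}^2)=(\|\boldsymbol\mu_{a_h}\|^2+P_h)(\|\boldsymbol\mu_{b_h}\|^2+Q_h)$, the summand in the second line of (2) equals

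$$Q_h\|\boldsymbol\mu_{a_h}\|^2+P_h\|\boldsymbol\mu_{b_h}\|^2+\lambda_h^2-\kappa_h^2.$$

Apply the arithmetic–geometric mean inequality to the first two terms, and also to each $d\times d$ covariance in the form $|\Sigma|\le(\operatorname{tr}\Sigma/d)^d$. This gives

$$2sF\ge C+\|\overline V-\widehat U\|_{\rm Fro}^2+\sum_{h=1}^H\Big(2\lambda_h\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|+\lambda_h^2+S(z_h)\Big),\tag{10}$$

where

$$S(x,y)=-sM\log(e^x-1)-sL\log(e^y-1),\qquad C=\text{const}-\sum_{h=1}^H\big(\kappa_h^2+s(L+M)\log\kappa_h^2\big).$$

Equality holds when all covariances are multiples of the identity and $Q_h\|\boldsymbol\mu_{a_h}\|^2=P_h\|\boldsymbol\mu_{b_h}\|^2$ for all $h$. The function $S$ is strictly convex, because $-\log(e^x-1)$ has second derivative $e^x/(e^x-1)^2$.

*Step 2: Sorting.* Suppose that $i<j$ and $\lambda_i>\lambda_j$. Put

$$\theta=\frac{\log(\lambda_i/\lambda_j)}{\log(\lambda_i/\lambda_j)+\log(\kappa_j/\kappa_i)}\in(0,1],$$

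and replace $(z_i,z_j)$ by $\big((1-\theta)z_i+\theta z_j,\ \theta z_i+(1-\theta)z_j\big)$. By (9), the denominator of $\theta$ is $(x_i+y_i-x_j-y_j)/2$, so this replacement exchanges $\lambda_i$ and $\lambda_j$. By convexity, it does not increase $S(z_i)+S(z_j)$.

Exchange the means of components $i$ and $j$ as well. Then $\widehat U$ and the rest of the right-hand side of (10) are unchanged. After finitely many exchanges, (10) holds for the original $F$ and $\widehat U$, with $\lambda_1\le\dots\le\lambda_H$.

*Step 3: Separating the components.* Let $u_h=\gamma_h(\widehat U)$, which vanishes for $h>H$. For each $k\le H$, the triangle inequality and (4) give

$$\sum_{h\ge k}\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|\ \ge\ \Big\|\widehat U-\sum_{h<k}\boldsymbol\mu_{b_h}\boldsymbol\mu_{a_h}^\top\Big\|_{\rm tr}\ \ge\ \sum_{h\ge k}u_h.$$

Multiply by $\lambda_k-\lambda_{k-1}\ge0$, with $\lambda_0=0$, and sum over $k$. The result is $\sum_h\lambda_h\|\boldsymbol\mu_{a_h}\|\|\boldsymbol\mu_{b_h}\|\ge\sum_h\lambda_hu_h$. Inserting this and (3) into (10), and completing the square, we obtain

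$$2sF\ge C+\sum_{h>H}\gamma_h^2+\sum_{h=1}^HJ_h(u_h,z_h),\tag{11}$$

where, for $u\ge0$ and $z=(x,y)\in(0,\infty)^2$,

$$J_h(u,z)=(\gamma_h-u-\lambda)^2+2\gamma_h\lambda+S(z),\qquad\lambda=\kappa_he^{(x+y)/2}.$$

*Step 4: Minimizing one component.* We drop the index $h$ and write $t_+=\max(t,0)$. For fixed $z$, the unique best $u$ is $(\gamma-\lambda)_+$. What remains is

$$\psi(\lambda)+S(z),\qquad\text{where }\psi(\lambda)=(\lambda-\gamma)_+^2+2\gamma\lambda.$$

We have $\psi'(\lambda)=2m$ with $m=\max(\gamma,\lambda)$, so $\psi$ is increasing and convex. As $\lambda$ is convex in $z$, the function $\psi(\lambda)+S(z)$ is strictly convex in $z$. Any stationary point is therefore its unique global minimizer.

The stationary conditions are $m\lambda=sM/(1-e^{-x})=sL/(1-e^{-y})$, that is,

$$\lambda e^{-x}=\lambda-\frac{sM}{m},\qquad \lambda e^{-y}=\lambda-\frac{sL}{m}.\tag{12}$$

It suffices to find a number $\lambda>0$ such that, with $m=\max(\gamma,\lambda)$,

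$$\Big(\lambda-\frac{sL}{m}\Big)\Big(\lambda-\frac{sM}{m}\Big)=\kappa^2,\qquad\lambda>\frac{sM}{m}.\tag{13}$$

Indeed, (12) then defines $x,y>0$, and (13) says that $\lambda=\kappa e^{(x+y)/2}$, as required.

By (6), $\widetilde\gamma^2$ is the larger root of the quadratic $(w-sL)(w-sM)-\kappa^2w$. This quadratic is negative at $w=sM$, so $\widetilde\gamma^2>sM$.

- If $\gamma\le\widetilde\gamma$, then $\lambda=m=\widetilde\gamma$ satisfies (13), and $u=0$.
- If $\gamma>\widetilde\gamma$, put $g_L=\gamma-sL/\gamma$ and $g_M=\gamma-sM/\gamma$, so that $g_L\ge g_M>0$. The quadratic above is positive at $w=\gamma^2$, so $D:=g_Lg_M-\kappa^2>0$. The polynomial
$$q(t)=(g_L-t)(g_M-t)-\kappa^2=t^2-(g_L+g_M)t+D$$
has $q(0)>0>q(g_M)$, and hence has roots $0<t_1<g_M<t_2$. Now $\lambda=\gamma-t_1$ and $m=\gamma$ satisfy (13). Thus $u=t_1$, which is the number (8).

*Step 5: Attaining the bound.* Let $(\widehat u_h,\widehat z_h)$ be the minimizer of $J_h$. Choose the covariances to be the multiples of the identity that correspond to $\widehat z_h$ under (9). For any SVD of $\overline V$, set

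$$\boldsymbol\mu_{a_h}=\sqrt{\widehat u_h\delta_h}\;\boldsymbol\omega_{a_h},\qquad \boldsymbol\mu_{b_h}=\sqrt{\widehat u_h/\delta_h}\;\boldsymbol\omega_{b_h},\qquad\delta_h=\sqrt{P_h/Q_h}.\tag{14}$$

Then (10) is an equality, and its right-hand side is $C+\sum_{h>H}\gamma_h^2+\sum_h\min J_h$. By (11), this distribution is a global minimizer, and its mean is $\widehat U=\sum_h\widehat u_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top$.

Conversely, every global minimizer attains the same value. It must therefore have $u_h=\widehat u_h$ for all $h\le H$, and give equality in (3) for $\overline V$ and $\widehat U$. Hence its $\widehat U$ has the same form for some SVD of $\overline V$.

*Step 6: Identifying the root.* Let $\gamma>\widetilde\gamma$, so that $\eta^2=g_Lg_M$ and $\sqrt{\xi_0}=D$. Put $\zeta=Mg_L/L+Lg_M/M>0$. From $Mg_L-Lg_M=(M-L)\gamma$ we get

$$\zeta-(g_L+g_M)=\frac{(M-L)(Mg_L-Lg_M)}{LM}=\xi_3,$$

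$$\zeta\,(g_L+g_M)=\frac{(Mg_L-Lg_M)^2+(L^2+M^2)\eta^2}{LM}+2\eta^2=2D-\xi_2.$$

Comparing coefficients gives

$$f(t)=q(t)\,(t^2+\zeta t+D).$$

The second factor is positive for $t\ge0$. The two largest real roots of $f$ are thus $t_2>t_1$, and $\widehat u=t_1$ is the second largest. ∎

This completes the proof of the main theorem. The construction in Step 5 also gives the posterior, by one formula on both sides of the threshold.

**Corollary 2** *Let $m_h=\max(\gamma_h,\widetilde\gamma_h)$ and $\delta_h=c_{a_h}^2(m_h-\widehat\gamma_h^{\rm VB}-sL/m_h)/s$. A global minimizer of $F$ has the means (14), with $\widehat u_h=\widehat\gamma_h^{\rm VB}$, and the covariances*

$$\Sigma_{a_h}=\frac{s\delta_h}{m_h}I_M,\qquad\Sigma_{b_h}=\frac{s}{m_h\delta_h}I_L.$$

**Proof:** In both cases of Step 4, $m=\max(\gamma,\widetilde\gamma)$ and $\lambda=m-\widehat\gamma^{\rm VB}$. By (9) and (12), $\sqrt{P/Q}=\lambda/Q=c_a^2(\lambda-sL/m)/s$. Also $\operatorname{tr}\Sigma_a=P(1-e^{-x})=sM\delta/m$ and $\operatorname{tr}\Sigma_b=Q(1-e^{-y})=sL/(m\delta)$. ∎

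## 4 Global Optimal Solution of Empirical VBMF

In *empirical* VB (EVB), the free energy is minimized over the prior variances as well. This section derives the EVB result of [11] from the bound above.

The part of the minimum in Step 5 that depends on $c_h$ is

$$G_h(c_h)=\min J_h-\kappa_h^2-s(L+M)\log\kappa_h^2.$$

Let $\underline\gamma=\sqrt s\,(\sqrt L+\sqrt M)$. For $\gamma_h>\underline\gamma$, define

$$\check c_h^2=\frac{\gamma_h^2-s(L+M)+\sqrt{(\gamma_h^2-s(L+M))^2-4s^2LM}}{2LM},$$

$$\Delta_h=M\log\Big(1+\frac{\gamma_h\check\gamma_h}{sM}\Big)+L\log\Big(1+\frac{\gamma_h\check\gamma_h}{sL}\Big)+\frac{LM\check c_h^2-2\gamma_h\check\gamma_h}{s},$$

where $\check\gamma_h$ is the value of $\widehat\gamma_h^{\rm VB}$ at $c_h=\check c_h$.

**Lemma 3** *The limit $G_h(0+)$ is finite. If $\gamma_h\le\underline\gamma$, then $G_h$ is strictly increasing. Otherwise $G_h$ increases, decreases, and increases again. Its local minimum is then at $\check c_h$, and $G_h(\check c_h)-G_h(0+)=s\Delta_h$.*

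**Proof:** Drop $h$, and evaluate $\lambda$ and $m$ at the minimizer of Step 4, which is continuous in $c$. Put

$$v=m\lambda-s(L+M),\qquad\tau=\gamma\widehat\gamma^{\rm VB}=m^2-m\lambda.$$

At the minimizer, $\kappa\,\partial J/\partial\kappa=2m\lambda$, so the envelope theorem gives $c\,G'(c)=2(\kappa^2-v)$. Multiplying (13) by $m^2$ gives $m\lambda v+s^2LM=m^2\kappa^2$. Since $m=\gamma$ whenever $\tau>0$, it follows that

$$m^2(\kappa^2-v)=s^2LM-\tau v=\tau^2-\big(\gamma^2-s(L+M)\big)\tau+s^2LM=:\rho(\tau).\tag{15}$$

Thus $G'$ has the sign of $\rho(\tau)$. As $c$ grows, $\tau$ is zero while $\widetilde\gamma\ge\gamma$. If it becomes positive, it increases strictly towards $\gamma^2-sM$, by (8).

If $\gamma\le\underline\gamma$, then $\rho(\tau)\ge(\tau-s\sqrt{LM})^2$, so $G$ is strictly increasing. Otherwise $\rho$ has two distinct positive roots. Their sum is less than $\gamma^2-sM$, so $\tau$ passes through both, and $G$ has the stated shape. The local minimum occurs at the larger root, $\tau=LM\check c^2$. There (15) gives $\kappa^2=v=s^2LM/\tau$, that is, $c=\check c$.

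Finally, in both cases of Step 4, the first two terms of $J$ sum to $\gamma^2-\tau+m\lambda$. Substituting (12) into $S$, we find, up to a term independent of $c$,

$$G=-\tau+(v-\kappa^2)+sM\log\frac{v+sL}{\kappa^2}+sL\log\frac{v+sM}{\kappa^2}.$$

As $c\to0$, we have $\kappa,m\to\infty$ and eventually $\tau=0$. Hence $v-\kappa^2\to0$ by (15), and this expression tends to $0$. At $c=\check c$, it equals $-\tau+sM\log(1+\tau/(sM))+sL\log(1+\tau/(sL))=s\Delta$. ∎

**Theorem 4** *The infimum of $F$ over the trial distribution and the prior variances is obtained by taking $c_h=\check c_h$ when $\gamma_h>\underline\gamma$ and $\Delta_h\le0$, and letting $c_h\to0$ otherwise. The resulting EVB solution is (7), with weight $\check\gamma_h$ in the first case and $0$ in the second.*

**Proof:** Any prior variances can be relabeled so that $\kappa_1\le\dots\le\kappa_H$. Hence (11) gives $2sF\ge\text{const}+\sum_h\inf G_h$. The construction in Step 5 has the value $\text{const}+\sum_hG_h(c_h)$ whether or not the $c_h$ are ordered. We may therefore minimize each $G_h$ separately, which is done in Lemma 3. ∎

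## 5 Extension to Matrix-wise Independence

The later versions of the theorem [9, 10] assume only $r(A,B)=r_A(A)r_B(B)$. This section shows that our argument covers them too.

We need one more classical result. For an invertible $H\times H$ matrix $Z$, let $\ell(Z)$ list the logarithms of its squared singular values in non-decreasing order. The *Gel'fand–Naimark theorem* [1, Section III.4] states that $\ell(WZ)-\ell(Z)$ is a convex combination of permutations of $\ell(W)$, for invertible $W$ and $Z$. By transposition, so is $\ell(ZW)-\ell(Z)$.

**Theorem 5** *Theorem 1 remains true when (1) is replaced by $r(A,B)=r_A(A)r_B(B)$.*

**Proof:** It suffices to re-derive (11), since Steps 4–6 then apply unchanged. Let $F$ be finite, so that $r$ has a density and finite second moments. Put

$$\widehat A=\langle A\rangle_r,\qquad\Gamma_A=\langle(A-\widehat A)^\top(A-\widehat A)\rangle_r,\qquad C_A=\operatorname{diag}(c_{a_h}^2),$$

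and likewise for $B$. In place of (9), write

$$\Gamma_A+sC_B^{-1}=RR^\top,\quad R=\sqrt s\,C_B^{-1/2}e^{X/2},\qquad \Gamma_B+sC_A^{-1}=TT^\top,\quad T=\sqrt s\,C_A^{-1/2}e^{Y/2},$$

where $X$ and $Y$ are symmetric positive definite, with eigenvalues $x_h$ and $y_h$.

The entropy of $r_A$ is at most that of a Gaussian with independent rows of covariance $\Gamma_A/M$, and similarly for $r_B$. Expanding $\operatorname{tr}\big((\widehat A^\top\widehat A+RR^\top)(\widehat B^\top\widehat B+TT^\top)\big)$ as in Step 1, we obtain, with the same $C$,

$$2sF\ge C+\|\overline V-\widehat U\|_{\rm Fro}^2+\|\widehat AT\|_{\rm Fro}^2+\|\widehat BR\|_{\rm Fro}^2+\|R^\top T\|_{\rm Fro}^2+\sum_{h=1}^HS(x_h,y_h).$$

Take an SVD $R^\top T=O_1\Lambda O_2^\top$ with singular values $\lambda_1\le\dots\le\lambda_H$, so that $\|R^\top T\|_{\rm Fro}^2=\sum_h\lambda_h^2$. Let $\boldsymbol a_h'$ and $\boldsymbol b_h'$ be the columns of $\widehat ATO_2\Lambda^{-1/2}$ and $\widehat BRO_1\Lambda^{-1/2}$. Then $\sum_h\boldsymbol b_h'\boldsymbol a_h'^\top=\widehat B\widehat A^\top=\widehat U$, and the argument of Step 3 gives

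$$\|\widehat AT\|_{\rm Fro}^2+\|\widehat BR\|_{\rm Fro}^2=\sum_h\lambda_h\big(\|\boldsymbol a_h'\|^2+\|\boldsymbol b_h'\|^2\big)\ge2\sum_h\lambda_hu_h.$$

With $K=\operatorname{diag}(\kappa_h)$, we have $R^\top T=e^{X/2}Ke^{Y/2}$. By the Gel'fand–Naimark theorem, the vectors

$$x'=\ell(e^{X/2}Ke^{Y/2})-\ell(Ke^{Y/2}),\qquad y'=\ell(Ke^{Y/2})-\ell(K)$$

are convex combinations of permutations of $(x_h)$ and of $(y_h)$, respectively. Their entries are thus positive, and $\lambda_h=\kappa_he^{(x_h'+y_h')/2}$. Since $S$ is a convex function of $x$ plus a convex function of $y$, we have $\sum_hS(x_h',y_h')\le\sum_hS(x_h,y_h)$. Applying (3) now gives (11) with $z_h=(x_h',y_h')$. ∎

## 6 Discussion and Conclusion

We proved the global VBMF solution from the arithmetic–geometric mean inequality, two classical singular value inequalities, and convexity in two variables. The EVB solution and the matrix-wise version follow from the same bound.

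The proof also explains the form of the answer. By (10), VBMF is soft thresholding in which the amounts of shrinkage $\lambda_h$ are themselves optimized. The prior alone would give $\lambda_h=\kappa_h$, and posterior uncertainty multiplies this by $e^{(x_h+y_h)/2}>1$. When $\kappa_h\to0$, (13) leaves $\lambda_h=sM/\gamma_h$ for each retained component, which is the James–Stein shrinkage observed in [8, 11]. The *second largest* root appears because the quartic is the product of $q$, whose smaller root is the solution, and a quadratic with no non-negative root.

Like the original, our argument needs a fully observed matrix and spherical noise. Steps 1 and 3 both rely on these assumptions, so missing entries remain outside its scope.
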